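# MULTI-OBJECTIVE INTEGER PROGRAMMING: THE COST OF REMOVING OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive method of Özlen and Azizoğlu generates the $N$ nondominated vectors of a $k$-objective integer program from $O(N^s)$ constrained subproblems with $k-s$ objectives. We determine how far this exponent can be lowered by any method that accesses the program only through such subproblems. Let $s-\Delta(k,s)$ be the best worst-case exponent as $N\to\infty$. For fixed $s\ge2$ we prove that $\Delta(k,s)\sim\binom s2/\sqrt k$ as $k\to\infty$. For all $2\le s<k$ we prove that $\Delta(k,s)$ is within absolute constant factors of $s\sqrt{(s/k)\min\{s,\,1+\ln(k/s)\}}$. The exponent of the recursion is therefore never optimal for $s\ge2$, but it is optimal to first order exactly when $s=o(k)$. An example with five objectives illustrates the lower bound.

**Keywords:** Multiple objective programming, Integer programming, Oracle complexity

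## 1. Introduction

Exact methods for Multi-Objective Integer Programming (MOIP) usually replace some objectives by constraints and pass the resulting subproblems to a solver. Each objective removed makes the subproblems simpler and more numerous. We ask how many subproblems are unavoidable when $s$ of the $k$ objectives are removed and the problem has $N$ nondominated vectors.

Özlen and Azizoğlu (2009) remove one objective at the cost of at most $N+1$ subproblems, and then recurse. After $s$ levels they have $O(N^s)$ subproblems, and at the last level $O(N^{k-1})$ integer programs. Ozlen et al. (2014) avoid many of these by reusing solved relaxations. Dächert and Klamroth (2015) show that $O(N)$ integer programs suffice for three objectives. Klamroth et al. (2015) obtain $O(N^{\lfloor k/2\rfloor})$ for every $k$, using bounds on unions of orthants (Boissonnat et al. 1998, Kaplan et al. 2008).

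The last bound suggests that one factor of $N$ should pay for two objectives. So does the standard extremal example, a product of bi-objective staircases, which forces only about $N^{s/2}$ subproblems. For $s\le k/2$, however, these results give no upper bound better than $O(N^s)$. We know of no earlier work that closes this gap.

In this study we write the optimal exponent as $s-\Delta(k,s)$, in the oracle model of Section 2. We prove that

$$\Delta(k,s)=(1+o(1))\binom s2\frac1{\sqrt k}\qquad\text{for fixed } s\ge2 \text{ and } k\to\infty,$$

and that, with absolute constants,

$$\Delta(k,s)=\Theta\left(s\sqrt{\frac sk\min\Big\{s,\ 1+\ln\frac ks\Big\}}\right)\qquad\text{for all } 2\le s<k .$$

Removing two objectives thus has exponent $2-(1+o(1))/\sqrt k$. A whole factor of $N$ can be saved only when $s$ reaches the order of $(k/\ln k)^{1/3}$. The lower bounds on the number of subproblems allow adaptive choices, nonnegative weighted sums as objectives, and convex downward-closed constraints in objective space. The upper bounds are attained by one procedure that only places upper bounds on objectives. We count subproblems, and make no claim about running time.

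The closest techniques come from computational geometry. Künnemann (2022) and Gorbachev and Künnemann (2023) encode variables as digits of coordinates and enforce consistency through prefixes. The latter also use projective planes. They obtain conditional time bounds for Klee's measure problem and for empty box problems. We borrow their digit encoding, although our designs must meet different requirements and our bounds hold without complexity assumptions. The entropy counting in our upper bound is in the manner of Chung et al. (1986).

Section 2 defines the subproblems and gives the procedure. Section 3 treats a fixed number of removed objectives, and Section 4 an arbitrary number. Section 5 contains an example, and Section 6 concludes.

## 2. Constrained (*K*−*s*)-Objective Integer Programming Problem

The MOIP problem is

$$\text{(MOIP)}\qquad \text{Min } f_1(x),\dots,\text{Min } f_k(x)\quad\text{s.t. } x\in X,$$

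where $X$ is a finite set of integer points and the objectives are linear with integer coefficients. Inequalities between vectors are componentwise, and $y<u$ means that every component is strictly smaller. A vector $y\in f(X)$ is nondominated if no other $y'\in f(X)$ satisfies $y'\le y$. Throughout, $2\le s<k$.

For a set $J$ of $s$ indices and bounds $l_j\in\mathbb Z\cup\{\infty\}$, the *basic subproblem* is

$$\text{(BS)}\qquad \text{Min } f_i(x)\ \ (i\notin J)\quad\text{s.t. } f_j(x)\le l_j\ \ (j\in J),\quad x\in X .$$

For each nondominated vector of BS, the solver returns the lexicographically least $f(x)$ that attains it within the bounds. Every returned vector is nondominated for MOIP. Özlen and Azizoğlu implement this tie-breaking with small weights.

A *general subproblem* is

$$\text{(GS)}\qquad \text{Min } w^1\!\cdot f(x),\dots,\text{Min } w^{k-s}\!\cdot f(x)\quad\text{s.t. } f(x)\in G,\quad x\in X .$$

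The weight vectors are nonnegative and nonzero. The set $G\subseteq\mathbb R^k$ is convex and downward closed, meaning that $y'\le y\in G$ implies $y'\in G$. The solver returns $f(x)$ for every weakly efficient $x$, that is, for every feasible $x$ that no feasible solution improves strictly in all $k-s$ objectives. The answer to a basic subproblem can be read from the answer to a general one.

An algorithm learns about the instance only from these answers, and must output all nondominated vectors on every instance. Let $T(N)$ be the least worst-case number of subproblems that a deterministic algorithm needs on instances with at most $N$ nondominated vectors. Define

$$\Delta(k,s)=s-\limsup_{N\to\infty}\frac{\log T(N)}{\log N}.$$

We bound $T$ from above with BS and from below with GS, so our theorems hold for either type. Constants in estimates involving $N$ may depend on $k$.

A *local upper bound* of a finite set $E\subset\mathbb Z^k$ is a maximal $u\in(\mathbb Z\cup\{\infty\})^k$ such that no $y\in E$ satisfies $y<u$. By maximality, each finite component $u_j$ has a *defining vector* $y\in E$, with $y_j=u_j$ and $y_i<u_i$ for $i\ne j$.

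The following procedure adapts the generic method of Klamroth et al. (2015).

**Procedure 2.1. Generating all Nondominated Vectors from (*K*−*s*)-Objective Subproblems**

Step 0. Let $E=\emptyset$ and $F=\emptyset$.

Step 1. Find a local upper bound $u$ of $E$ that agrees with each member of $F$ in fewer than $s$ components. If there is none, STOP.

Step 2. For every set $J$ of $s$ indices, solve BS with $l_j=u_j-1$ and add the returned vectors to $E$. If no returned vector $y$ satisfies $y<u$, add $u$ to $F$. Go to Step 1.

Lemma 2.1 reduces its analysis to a bound on $|F|$.

**Lemma 2.1.** Procedure 2.1 generates all $N$ nondominated vectors with at most $\binom ks(N+|F|)$ subproblems. No feasible vector is strictly below a member of $F$.

**Proof.** Suppose that $u$ has been treated in Step 2, that $u'$ agrees with $u$ on a set $J$ of size $s$, and that $y<u'$ is feasible. Then $y$ satisfies the bounds of the subproblem for $J$. Some returned vector satisfies these bounds and is at most $y$ outside $J$, so it too is strictly below $u'$. Taking $u'=u$ proves the second assertion.

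Each iteration enlarges $E$ or $F$, and there are finitely many candidates for both. This proves termination and the count.

Suppose a nondominated $y$ is missing at termination. No member of $E$ is strictly below $y+(1,\dots,1)$. Raising the components of this vector one at a time gives a local upper bound $u'>y$. By the stopping rule, $u'$ agrees with a member of $F$ in $s$ components. The first paragraph then gives a member of $E$ strictly below $u'$, a contradiction. ■

## 3. Removing a Fixed Number of Objectives

We first construct hard instances, and then show that Procedure 2.1 matches them.

A *design* consists of a finite set $Q$ of *digits*, a rational linear subspace $V\subseteq\mathbb R^Q$, and $k$ *words*. A word is a finite sequence of signed digits, and $Q_j$ is the set of digits in word $j$. The *rank* of $D\subseteq Q$ is the dimension of the projection of $V$ onto the coordinates in $D$.

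A set $D$ is *rigid* if, starting with no marks, all its digits can be marked by the rules below. An occurrence of a digit is *open* when all digits before it in its word are marked.

* (R1) A digit of $D$ may be marked if it has an open positive occurrence and an open negative occurrence.
* (R2) All digits of $D'\subseteq D$ may be marked if each has an open positive occurrence and $V$ satisfies an equation $\sum_{\alpha\in D'}c_\alpha\xi_\alpha=0$ with all $c_\alpha>0$.

Lemma 3.1 turns a design into a lower bound.

**Lemma 3.1.** Suppose every $Q_j$ is rigid and has rank at most $d$, where $d\ge1$. Suppose the digits of any $s$ words together have rank at least $g$. Then $\Omega(N^{g/d})$ general subproblems are necessary, and so $\Delta(k,s)\le s-g/d$.

**Proof.** Let $\Xi=V\cap\{-n,\dots,n\}^Q$. Since $V$ is rational, $|\Xi|=\Theta(n^{\dim V})$. On a set of rank $\rho$, the members of $\Xi$ have $O(n^\rho)$ distinct restrictions, each shared by $O(n^{\dim V-\rho})$ members.

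For $\xi\in\Xi$, replace each entry $\pm\alpha$ of word $i$ by $\pm\xi_\alpha$. Read the result as an integer $u_i(\xi)$ in balanced base $2n+1$, with the most significant position first. Numerical order is then lexicographic order.

Define the vector $v^j(\xi)$ in the same way as $u(\xi)$, but put $-n$ in every position whose digit is outside $Q_j$. It depends only on the restriction of $\xi$ to $Q_j$. Also $v^j(\xi)\le u(\xi)$, with equality in component $j$. We claim that

$$v^j(\xi)\le u(\xi')\quad\Longrightarrow\quad \xi'=\xi\text{ on }Q_j. \tag{1}$$

Follow the marking of $Q_j$, assuming agreement on the marked digits. An open positive occurrence of $\alpha\in Q_j$ gives $\xi'_\alpha\ge\xi_\alpha$, and an open negative one gives $\xi'_\alpha\le\xi_\alpha$. Both rules therefore preserve agreement, which proves (1).

Let $R\ge1$ be an integer bounding all differences $|u_i(\xi)-u_i(\xi')|$. Put $z(\xi)=(R+2)u(\xi)$. Obtain $y^j(\xi)$ from $(R+2)v^j(\xi)$ by adding $1$ to component $j$ and subtracting $R+1$ from every other component. The set $Y$ of all the vectors $y^j(\xi)$ has size $O(n^d)$. We compare the instance $f(X)=Y$ with the instances $f(X)=Y\cup\{z(\xi)\}$. Each is an integer program, with one binary variable per vector and the variables summing to one.

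No member of $Y$ is at most $z(\xi')$. Indeed, $y^j(\xi)\le z(\xi')$ would give $v^j(\xi)\le u(\xi')$ and $u_j(\xi)<u_j(\xi')$, contrary to (1). Adding any $z(\xi)$ therefore changes the required output.

Say that a subproblem *exposes* $\xi$ if $z(\xi)\in G$ and no member of $Y\cap G$ is strictly better in all its objectives. If it does not expose $\xi$, its answers on $Y$ and $Y\cup\{z(\xi)\}$ coincide. A correct algorithm, run on $Y$, must therefore expose every $\xi$.

Fix a subproblem. For each of its weight vectors, choose an index of largest weight, and let $J$ consist of $s$ indices that were not chosen. For $j\in J$, the vector $y^j(\xi)$ exceeds $z(\xi)$ by $1$ in component $j$ and is smaller by at least $2$ elsewhere. It is thus strictly better in every objective of the subproblem.

Suppose $\xi$ and $\xi'$ are both exposed, and $u_j(\xi)<u_j(\xi')$ for some $j\in J$. By convexity, $G$ contains

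$$z(\xi)+\frac{z(\xi')-z(\xi)}{R+2}=z(\xi)+u(\xi')-u(\xi)\ \ge\ y^j(\xi).$$

Then $y^j(\xi)\in G$, a contradiction. So all exposed members of $\Xi$ agree on $\bigcup_{j\in J}Q_j$, and there are $O(n^{\dim V-g})$ of them. Hence $\Omega(n^g)$ subproblems are needed. ■

We now want long words that share few digits. Lemma 3.2 takes them from an affine plane.

**Lemma 3.2.** As $k\to\infty$, we have $\Delta(k,s)\le(1+o(1))\binom s2/\sqrt k$, uniformly for $2\le s\le k^{1/3}$.

**Proof.** Fix $0<\delta<1/2$ and let $k$ be large. The least prime $q\ge\sqrt k$ satisfies $q\sim\sqrt k$. Put

$$b=\lceil\delta q\rceil,\qquad a=\lfloor k/q\rfloor-2b,\qquad d=a+b-1 .$$

Then $a\sim(1-2\delta)q$ and $d\sim(1-\delta)q$.

The digits are the points in $a+b$ vertical columns of $\mathbb F_q^2$. Each of the $q^2$ nonvertical lines contains $d+1$ digits, and two lines share at most one. Assign one slope to each of the first $a$ columns and two slopes to each of the other $b$ columns, with all $a+2b\le q$ slopes distinct. Each digit receives the lines through it that have the slopes of its column. These lines are all distinct. Form three types of words.

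1. A digit $\alpha$ in the first $a$ columns gives the word $+\alpha$, followed by the negatives of the other $d$ digits on its line.
2. A digit $\alpha$ in the other columns gives one word on each of its two lines. One starts with $+\alpha$ and the other with $-\alpha$. Each continues with the negatives of $d-1$ other digits on its line.
3. Each of the remaining $k-(a+2b)q$ words consists of the negatives of $d$ digits on a new line. There are enough lines because $k\le q^2$.

Define $V$ by one homogeneous equation for each word of type 1, with positive coefficients on the digits of that word and zero coefficients elsewhere. We choose the coefficients below. Every $Q_j$ then has rank at most $d$.

Every digit occurs positively at the start of some word. The sets of type 1 are therefore rigid by (R2). Those of types 2 and 3 are rigid by (R1), applied from left to right.

Consider $s$ words, of which $s'$ have type 1, and let $D$ be the union of their digit sets. Then

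$$|D|\ge sd+s'-\binom s2 .$$

Each equation other than these $s'$ involves at least $d'=d+1-s$ digits outside $D$. Retain exactly $d'$ of them for each equation. For any $x\ge1$ of these equations, the multiplicities of the retained digits have sum $xd'$ and sum of squares at most $x(d'+x-1)$. By Cauchy–Schwarz, the number of distinct retained digits is at least

$$\frac{x\,d'^2}{d'+x-1}\ge x .$$

The last inequality holds because $x\le aq\sim(1-2\delta)q^2$, whereas $d'^2\sim(1-\delta)^2q^2$.

By Hall's theorem, these equations can be matched to distinct digits outside $D$. The corresponding minor is a nonzero polynomial in the coefficients. Choose positive integer coefficients for which none of these finitely many minors vanishes.

Now a linear combination of equations that is supported in $D$ can involve only the $s'$ equations of the chosen words. Hence $D$ has rank at least $|D|-s'\ge sd-\binom s2$. Lemma 3.1 gives $\Delta(k,s)\le\binom s2/d$, and $\delta$ was arbitrary. ■

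We turn to Procedure 2.1. Call a number $\gamma$ *admissible* if some nonnegative $k\times k$ matrix $(p_{ji})$, with zero diagonal and unit row sums, satisfies

$$\gamma\ \ge\ \sum_{i=1}^k\Big(\sum_{j\in S}p_{ji}-\max_{j\in S}p_{ji}\Big)\qquad\text{whenever }1\le|S|\le s, \tag{2}$$

$$\gamma\ \ge\ \sum_{1\le b<c\le a}p_{j_cj_b}\qquad\text{for all distinct } j_1,\dots,j_a \text{ with } a\le s. \tag{3}$$

Lemma 3.3 reduces the analysis of every instance to a question about such matrices.

**Lemma 3.3.** Suppose every admissible number is at least $\gamma_0$, where $\gamma_0\le s-1$. Then Procedure 2.1 solves $O(N^{s-\gamma_0}(\log N)^{k^2})$ subproblems, and so $\Delta(k,s)\ge\gamma_0$.

**Proof.** Let $N\ge2$. In each component, replace the distinct values of the nondominated vectors by their ranks, starting from $0$, and replace $\infty$ by $N$. Write these numbers with $L=\lceil\log_2(N+1)\rceil$ bits, most significant first.

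For $u\in F$ and each finite $u_j$, fix a defining vector $y$. For $i\ne j$, let $h_{ji}\ge1$ be the first position at which $y_i$ and $u_i$ differ. Put $h_{jj}=0$, and put $h_{ji}=0$ for all $i$ if $u_j$ was infinite. Some subset $F'$ with at least $|F|/(L+1)^{k^2}$ members has a common matrix $(h_{ji})$. By Lemma 2.1, it suffices to show that $\gamma=s-\log_N|F'|$ is admissible.

Choose $u$ uniformly from $F'$. Let $A_{ji}$ be the first $h_{ji}$ bits of $u_i$. Write $A_j=(A_{j1},\dots,A_{jk})$ and $A_S=(A_j)_{j\in S}$. These variables have two properties.

First, $A_j$ takes at most $N$ values. Each nonempty $A_{ji}$ is the corresponding prefix of the defining vector, with its last bit changed from $0$ to $1$.

Second, $A_j$ determines $u_j$. This is clear if component $j$ is infinite on $F'$. Otherwise, suppose $u,u'\in F'$ have the same $A_j$ and $u_j<u'_j$. The defining vector of $u_j$ is then strictly below $u'$, contrary to Lemma 2.1.

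Let $H$ denote entropy to base $N$, so that $H(A_j)\le1$. Any $s$ components determine a member of $F$. For $|S|\le s$ we therefore have $H(u)\le H(A_S)+s-|S|$, that is,

$$\gamma\ge|S|-H(A_S). \tag{4}$$

Put $p_{ji}=H(A_{ji}\mid A_{j1},\dots,A_{j,i-1})$. The diagonal is zero and the row sums are at most one. Let $B_i$ be the longest of the prefixes $A_{ji}$ with $j\in S$. It determines the other prefixes of $u_i$ in $A_S$. Since conditioning does not increase entropy,

$$H(A_S)=\sum_iH(B_i\mid B_1,\dots,B_{i-1})\le\sum_i\max_{j\in S}p_{ji}. \tag{5}$$

Moreover, $A_i$ determines $u_i$ and hence every $A_{ji}$. The chain rule gives

$$H(A_j\mid A_S)\le\sum_{i\notin S}p_{ji}. \tag{6}$$

Increase off-diagonal entries until every row sum is one. This preserves (5) and (6). Now (4) and (5) give (2). Applying (6) successively to $j_1,\dots,j_a$ and using (4) gives (3). ■

From now on, $(p_{ji})$ is a matrix witnessing that $\gamma$ is admissible. Lemma 3.4 handles the case where much of its mass lies in small entries.

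**Lemma 3.4.** Let $\varepsilon>0$, and let $m\ge2$ be an integer such that $\sum_{j,i}\min\{p_{ji},\varepsilon\}\ge mk\varepsilon$. Then

$$\gamma\ge\binom s2\frac{\varepsilon\,m(m-1)}{k}\Big(1-\frac{sm}{3k}\Big).$$

**Proof.** Choose a uniformly random set $S$ of $s$ rows. Let $Z_x$ count its members among $x$ specified rows, and put $\varphi(x)=\mathbb E(Z_x-1)^+$. The increment $\varphi(x+1)-\varphi(x)$ is the probability that $S$ contains the added row and at least one of the first $x$. So the piecewise linear extension of $\varphi$ is nondecreasing and convex.

Let $x(i,\theta)$ be the number of entries of column $i$ that are at least $\theta$. Its average over all $i$ and $0<\theta\le\varepsilon$ is at least $m$, so $m\le k$. Taking expectations in (2) and applying Jensen's inequality gives

$$\gamma\ge\sum_i\int_0^\varepsilon\varphi(x(i,\theta))\,d\theta\ge k\varepsilon\,\varphi(m).$$

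Finally, the inequality $(Z-1)^+\ge\binom Z2-\binom Z3$ gives

$$\varphi(m)\ge\binom s2\frac{m(m-1)}{k(k-1)}\Big(1-\frac{(s-2)(m-2)}{3(k-2)}\Big).$$

The claim follows because $(m-2)/(k-2)\le m/k$ and $\gamma\ge0$. ■

For large entries we use two observations. Suppose some rows are given *lists* of columns in which their entries are at least $\theta$. The *excess* of a set of these rows is the sum of their list sizes minus the size of the union of their lists. By (2),

$$\gamma\ge\theta\cdot\operatorname{excess}(S)\qquad\text{for }|S|\le s. \tag{7}$$

Next, suppose sets $U_j$ of columns have size at least $D/2$ and carry positive weights $w_j$ of total $W$. Then some $j^*$ satisfies

$$\sum_jw_j\,|U_j\cap U_{j^*}|\ge\frac{WD^2}{4k}. \tag{8}$$

This follows by averaging from $\sum_{j,j'}w_jw_{j'}|U_j\cap U_{j'}|=\sum_i\big(\sum_{j:\,i\in U_j}w_j\big)^2\ge(WD/2)^2/k$.

Theorem 3.1 now gives the sharp constant. Its greedy step resembles the search for a subdivided clique in a bipartite graph; see Conlon and Lee (2021).

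**Theorem 3.1.** For every fixed $s\ge2$, $\ \Delta(k,s)=(1+o(1))\binom s2/\sqrt k$ as $k\to\infty$.

**Proof.** Put $\Gamma=\binom s2$ and $\varepsilon=1/\sqrt k$. By Lemmas 3.2 and 3.3, it remains to show that every admissible $\gamma$ is at least $(1-o(1))\Gamma\varepsilon$. We may assume $\gamma<\Gamma\varepsilon$. By (3), every entry is then less than $\Gamma\varepsilon$.

Fix $0<\delta<1/2$, and call row $j$ *heavy* if $\sum_i(p_{ji}-\varepsilon)^+\ge\delta$. Give each heavy row a list of $D=\lceil\delta\sqrt k/\Gamma\rceil$ columns with entries at least $\varepsilon$. By (7), no set of at most $s$ heavy rows has excess $\Gamma$ or more. In particular, two lists share fewer than $\Gamma$ columns.

Suppose at least $\delta k$ rows are heavy, and $k$ is large in terms of $s$ and $\delta$. For $a=0,\dots,s-1$ we construct $a$ selected rows of excess at least $\binom a2$, and a pool of $\Omega(k)$ other heavy rows. Each pool row will have at least $a$ columns covered by the selected lists. For $a=0$, the pool consists of all heavy rows.

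Given stage $a$, let $U_j$ be the uncovered part of the list of pool row $j$. Its size is at least $D-a\Gamma\ge D/2$. By (8) with unit weights, some pool row $j^*$ has $\sum_j|U_j\cap U_{j^*}|=\Omega(k)$. Its own term is at most $D$, and every other term is less than $\Gamma$. Hence $\Omega(k)$ other terms are positive. Select $j^*$ and keep those rows as the new pool. The excess grows by at least $a$, and each row of the new pool gains a covered column.

Adding a pool row at stage $s-1$ gives $s$ rows of excess at least $\Gamma$, a contradiction. So fewer than $\delta k$ rows are heavy, and $\sum_{j,i}\min\{p_{ji},\varepsilon\}\ge(1-2\delta)k$. Lemma 3.4 with $m=\lfloor(1-2\delta)\sqrt k\rfloor$ gives

$$\gamma\ge\big((1-2\delta)^2-o(1)\big)\Gamma\varepsilon .$$

Since $\delta$ was arbitrary, the theorem follows. ■

## 4. Removing an Arbitrary Number of Objectives

We now allow $s$ to grow with $k$. Put

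$$r=\frac ks,\qquad \Lambda=1+\ln r,\qquad t=\min\{s,\Lambda\},\qquad \Phi=s\sqrt{t/r}.$$

Since $1\le t\le\Lambda\le r$, we have $\Phi\le s$.

For large $s$, random words give a better bound than Lemma 3.2. The calculation in Lemma 4.1 is the usual one for the expansion of a random bipartite graph.

**Lemma 4.1.** For all $2\le s<k$, $\ \Delta(k,s)\le52\,s\sqrt{\Lambda/r}$.

**Proof.** Take $\lfloor k/2\rfloor\ge k/3$ digits and $V=\mathbb R^Q$. Choose the first entries of the words so that every digit appears first with each sign. Every set of digits is then rigid by (R1), and its rank is its size.

Let $d=\lfloor\sqrt{\Lambda r}\rfloor$, and append $d-1$ independent uniform digits, with positive signs, to every word. Fix $s$ words and reveal their appended digits in order. Each repeats an earlier one with conditional probability at most $3sd/k$. For $M=\lceil25s\Lambda\rceil$, the probability of at least $M$ repetitions is at most

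$$\binom{sd}{M}\Big(\frac{3sd}{k}\Big)^M\le\Big(\frac{3e\,s^2d^2}{kM}\Big)^M\le\Big(\frac{3e}{25}\Big)^M\le e^{-M}.$$

There are at most $(ek/s)^s=e^{s\Lambda}$ sets of $s$ words. For some outcome, therefore, every such set contains at least $s(d-1)-25s\Lambda\ge sd-26s\Lambda$ digits. Lemma 3.1 gives $\Delta(k,s)\le26s\Lambda/d$, and $d\ge\frac12\sqrt{\Lambda r}$. ■

For the converse we replace the shrinking pool of Theorem 3.1 by iterative reweighting. Lemma 4.2 needs no bound on the pairwise intersections of the lists.

**Lemma 4.2.** Suppose $n$ rows each have a list of $D$ of the $k$ columns. Let $a$ be an integer with $1\le a\le D/2$, let $\beta>0$, and put $\omega=(1+\beta)^{a-1}$. If

$$s\,\omega(1+\beta D)\le\frac n2\qquad\text{and}\qquad\Big(1+\frac{\beta D^2}{4k}\Big)^{\lfloor s/2\rfloor}>2\omega, \tag{9}$$

then some $s$ rows have excess at least $as/2$.

**Proof.** We select rows one at a time. A row is *active* while fewer than $a$ of its columns are covered by selected lists. Its uncovered part $U_j$ then has size at least $D/2$. Every row starts with weight one.

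At each step, apply (8) to the active rows and select the resulting $j^*$. Multiply the weight of each active row $j$ by $1+\beta|U_j\cap U_{j^*}|$. Then cover the list of $j^*$ and discard the rows that have become inactive, which include $j^*$. Stop when at least $s$ rows are inactive. Until then active rows exist, since $n\ge2s$.

Because $1+\beta h\le(1+\beta)^h$ for integers $h\ge0$, an active row has weight at most $\omega$. A discarded row takes away weight at most $\omega(1+\beta D)$. Before the discards, each step multiplies the total active weight by at least $1+\beta D^2/(4k)$.

Suppose we have not stopped after $\lfloor s/2\rfloor$ steps. The total discarded weight is at most $n/2$, so the active weight is at least

$$\frac n2\Big(1+\frac{\beta D^2}{4k}\Big)^{\lfloor s/2\rfloor}>n\omega,$$

which is impossible.

We therefore stop with at most $s/2$ selected rows. Complete them to a set of $s$ inactive rows. Each added row raises the excess by at least $a$. ■

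Theorem 4.1 determines the possible saving over the whole range of $s$.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that, for all $2\le s<k$,

$$c\,s\sqrt{\frac sk\min\Big\{s,\,1+\ln\frac ks\Big\}}\ \le\ \Delta(k,s)\ \le\ C\,s\sqrt{\frac sk\min\Big\{s,\,1+\ln\frac ks\Big\}} .$$

**Proof.** We must show that $\Delta(k,s)=\Theta(\Phi)$. All constants in this proof are absolute.

If $t=\Lambda$, the upper estimate is Lemma 4.1. If $t=s$, then $s\le1+\ln k$, and Lemma 3.2 gives the upper estimate for all large $k$. For the finitely many remaining $k$, use $\Delta(k,s)\le s$.

For the lower estimate we show that every admissible $\gamma$ is at least $c\Phi$. We may take $c\le1/2$, so that $c\Phi\le s-1$ and Lemma 3.3 applies.

Let $r_0$ be a sufficiently large constant. Averaging (3) over all sequences of $s$ distinct indices gives $\gamma\ge\binom s2/(k-1)\ge s/(4r)$. This settles the case $r\le r_0$. Assume $r>r_0$, and put $\varepsilon=1/\sqrt{tr}$, so that $\Phi=st\varepsilon$.

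*Case 1: at least $k/2$ rows satisfy $\sum_i\min\{p_{ji},\varepsilon\}\ge1/2$.* Apply Lemma 3.4 with $m=\lfloor1/(4\varepsilon)\rfloor$. Here $m\ge2$ and $sm/k\le1/4$, so $\gamma=\Omega(s^2/(k\varepsilon))=\Omega(\Phi)$.

*Case 2: at least $s$ rows contain an entry of size at least $t\varepsilon$.* Build a sequence as follows. Take such a row $j$ that is not yet in the sequence, with $p_{ji}\ge t\varepsilon$. Append $i$ if it is absent, and then append $j$. This can be done $\lfloor s/2\rfloor$ times, using at most $s$ indices. By (3), $\gamma\ge\lfloor s/2\rfloor t\varepsilon\ge\Phi/3$.

*Case 3: neither of these holds.* At least $k/2-s\ge k/4$ rows have all entries below $t\varepsilon$ and satisfy $\sum_i(p_{ji}-\varepsilon)^+>1/2$. For such a row, let $d_j(\theta)$ count its entries that are at least $\theta$. Then

$$\frac12<\int_\varepsilon^\infty d_j(\theta)\,d\theta\le\sum_{\lambda=1,2,4,\dots}\lambda\varepsilon\,d_j(\lambda\varepsilon).$$

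Hence some power of two $\lambda$ satisfies $d_j(\lambda\varepsilon)\ge1/(4\lambda^2\varepsilon)$, and necessarily $\lambda<t$. One value of $\lambda$ serves $n\ge k/(4t)$ rows. Give these rows lists of $D$ columns with entries at least $\lambda\varepsilon$, where

$$D=\Big\lceil\frac1{4\lambda^2\varepsilon}\Big\rceil,\qquad\text{and set}\qquad\beta=(8\lambda)^4,\qquad a=\Big\lceil\frac{t}{8\ln(1+\beta)}\Big\rceil .$$

We check the hypotheses of Lemma 4.2. Since $a\le t\le\Lambda$ and $D\ge\sqrt r/(4\Lambda^2)$, we have $a\le D/2$ when $r_0$ is large. Also $\omega\le e^{t/8}\le(er)^{1/8}$. Thus $\omega(1+\beta D)=O(r^{5/8}\Lambda^5)$, while $n/(2s)\ge r/(8\Lambda)$. The first condition in (9) follows when $r_0$ is large.

For the second condition, note that $\beta D^2/(4k)\ge64t/s$. Using $1+64x\ge64^x$ on $[0,1]$ and $\lfloor s/2\rfloor\ge s/3$, we obtain

$$\Big(1+\frac{\beta D^2}{4k}\Big)^{\lfloor s/2\rfloor}\ge4^t>2e^{t/8}\ge2\omega .$$

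Lemma 4.2 and (7) now give

$$\gamma\ge\frac{\lambda\varepsilon\,as}{2}\ge\frac{\lambda}{16\ln\big(1+(8\lambda)^4\big)}\,\Phi .$$

The last coefficient is bounded away from zero for $\lambda\ge1$. ■

The ratio $\Phi/s$ lies between $1/\sqrt r$ and $\sqrt{\Lambda/r}$. Consequently the optimal exponent is $(1-o(1))s$ if and only if $s=o(k)$. Theorem 4.1 also shows that the quadratic dependence on $s$ in Theorem 3.1 persists, up to constants, only while $s=O(\ln k)$.

## 5. An Example Problem

Superlinear lower bounds appear already for small $k$. Take $k=5$, $s=2$, the digits $1,\dots,5$, and $V=\mathbb R^5$. Table 5.1 gives the words and shows how each $Q_j$ is marked by (R1). The brackets name the words that contain the open positive and negative occurrences.

**Table 5.1** A design with five objectives

| $j$ | Word $j$ | Marking of $Q_j$ |
|---|---|---|
| 1 | +3, +4, +5, +2 | 3, 4, 5 [1, 2], then 2 [1, 5] |
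| 2 | −3, −4, −5, +1 | 3, 4, 5 [1, 2], then 1 [3, 4] |
| 3 | +1, +2, +5, +4 | 1, 2, 5 [3, 4], then 4 [3, 5] |
| 4 | −1, −2, −5, +3 | 1, 2, 5 [3, 4], then 3 [1, 2] |
| 5 | −4, −2, +1, +3 | 1, 2 [3, 4], then 3, 4 [1, 2] |

Word $j$ omits only digit $j$, so Lemma 3.1 applies with $d=4$ and $g=5$. In base $B=2n+1$, the instance has at most $5B^4$ nondominated vectors, and there are $B^5$ vectors $z(\xi)$ to exclude. A tri-objective subproblem exposes at most one of them.

A five-objective problem can therefore require $\Omega(N^{5/4})$ tri-objective subproblems, although $N+1$ four-objective subproblems always suffice.

## 6. Conclusions

We have determined, up to absolute constants, how much can be subtracted from the exponent in the recursive bound $O(N^s)$. For fixed $s$ and large $k$ we have also found the leading constant. Procedure 2.1 attains both bounds.

A complete reduction to single-objective problems costs about one factor of $N$ for every two objectives. Our results show that this rate is unavailable for a partial reduction with $s=o(k)$, where each removed objective costs almost a full factor of $N$.

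The lower bounds concern methods that use the solver as an oracle. They do not restrict methods that exploit the constraint matrix, or that add disjunctive constraints in objective space. Our theorems also leave open the exact exponents for individual pairs $(k,s)$, and the leading constant when $s$ grows with $k$.
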